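\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper,left=3.5cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\T}{\mathbb T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\title[Osgood's condition and solvability of dynamical systems]{Osgood's condition is the exact threshold for solvability of dynamical systems in every infinite-dimensional Banach space}
\author{Claude}
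\date{Autonomous unpublished manuscript}

\subjclass[2020]{34A12, 34G20, 47H08, 46B20, 47J25}
\keywords{autonomous differential equations, Peano's theorem, Osgood's condition, measure of noncompactness, projective dynamical systems}

\begin{abstract}
We determine how far the Lipschitz condition can be weakened in the existence theory of autonomous dynamical systems. Let $\omega$ be a concave modulus which violates Osgood's condition. On every infinite-dimensional Banach space we construct two bounded continuous vector fields. The first has modulus $\omega$ with respect to the measure of noncompactness and has no trajectory at all. The second has modulus of continuity $\omega$, and its Cauchy problem is unsolvable for a residual set of initial points. In Banach lattices and in spaces containing $c_0$, the second field can be chosen without any trajectory. Hence Osgood's condition is necessary in both classical existence theorems, whatever the geometry of the space. The same threshold governs the dynamical system associated with Haugazeau's best approximation algorithm. Beyond it, this system may have no nonconstant trajectory although all its Euler discretizations converge strongly.
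\end{abstract}
\maketitle

\section{Introduction}

Let $\X$ be a real Banach space and let $F:\X\to\X$ be continuous. We study the solvability of the autonomous dynamical system
\begin{equation}\tag{DS}\label{DS}
\dot x(t)=F(x(t)),\qquad x(0)=x_0 .
\end{equation}

Our motivation is the system introduced in a Hilbert space by Bednarczuk, Dhara and Rutkowski \cite{BDR},
\begin{equation}\tag{S}\label{S}
\dot x(t)=Q(\bar w,x(t),\T x(t))-x(t),\qquad x(0)=x_0 .
\end{equation}
Here $\T$ is a firmly quasinonexpansive operator, $Q(\bar w,b,c)$ is the projection of $\bar w$ onto $H(\bar w,b)\cap H(b,c)$, and
\[
H(a,b):=\{h\mid \langle h-b\mid a-b\rangle\le0\}.
\]
The Euler scheme for \eqref{S} with unit step is Haugazeau's algorithm \cite[Theorem 30.8]{BC}, which includes the primal-dual best approximation method of \cite{ACS}. The right-hand side of \eqref{S} need not be globally Lipschitz. In \cite{BDR} existence of trajectories is obtained from a local Lipschitz hypothesis, and it is pointed out that continuity is no substitute, because Peano's theorem fails in infinite dimensions. This leaves the question of where, between these two hypotheses, trajectories cease to exist.

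We show that the borderline is Osgood's integral condition, and that it is the same in all infinite-dimensional Banach spaces. Sufficiency of this condition is classical. Its necessity was established by Shkarin \cite{Sh} for spaces having a complemented subspace with an unconditional basis. Our two main constructions assume nothing about the space.

The paper is arranged as follows. Section \ref{sec:form} describes the problem and the earlier results, and Section \ref{sec:prel} contains the statements. In Section \ref{sec:euler} we recall why Osgood's condition is sufficient. Fields without trajectories are constructed in Section \ref{sec:K}, and fields with a prescribed modulus of continuity in Section \ref{sec:M}. In Section \ref{sec:PDS} we return to \eqref{S}.

\section{Formulation of the problem}\label{sec:form}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. Then $\omega(r)/r$ is nonincreasing and $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$. Osgood's condition \cite{Os} reads
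\begin{equation}\tag{O}\label{O}
\int_0^1\frac{dr}{\omega(r)}=+\infty .
\end{equation}
It holds if $\omega(r)=r\log(1/r)$ near $0$. It fails if $\omega(r)=r\log^{1+\varepsilon}(1/r)$ near $0$ with $\varepsilon>0$, and for $\omega(r)=r^\gamma$, $0<\gamma<1$.

There are two standard ways of weakening the Lipschitz condition. The first is
\begin{equation}\tag{M}\label{M}
\|F(x)-F(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y\in\X .
\end{equation}
The second uses the Kuratowski measure of noncompactness $\alpha(A)$, the infimum of all $d>0$ such that $A$ is covered by finitely many sets of diameter at most $d$:
\begin{equation}\tag{K}\label{K}
F\text{ is continuous and }\alpha(F(A))\le\omega(\alpha(A))\text{ for all bounded }A\subset\X .
\end{equation}
Clearly \eqref{M} implies \eqref{K}. Under \eqref{O}, condition \eqref{M} gives existence and uniqueness, while \eqref{K} gives existence. Results of the latter kind go back to Ambrosetti \cite{Am}; see also \cite{De,GR,Li}. We ask whether there is an infinite-dimensional space in which one of these existence statements survives for some modulus violating \eqref{O}.

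Continuous fields with an unsolvable Cauchy problem were found by Dieudonn\'e \cite{Di} in $c_0$, by Yorke \cite{Yo} in Hilbert space, and by Godunov \cite{Go75} in every infinite-dimensional Banach space. Godunov \cite{Go74} also gave a nonautonomous equation in Hilbert space with no solution on any interval. The following two results are the closest to ours; see \cite{HV} for a survey.

Shkarin \cite{Sh} assumed that $\X$ has an infinite-dimensional complemented subspace with an unconditional basis. For each $\omega$ violating \eqref{O} he constructed a continuous $f(t,x)$, with modulus $\omega$ in $x$, such that $\dot x=f(t,x)$ has no solution on any interval. As noted in \cite{HJ}, his hypothesis excludes $\ell_\infty$ and some separable reflexive spaces.

H\'ajek and Johanis \cite{HJ} constructed a continuous autonomous field without solutions on every space with an infinite-dimensional separable quotient. Their theorem provides no estimate of the form \eqref{M} or \eqref{K}.

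\section{Preliminaries}\label{sec:prel}

We write $\B(x,R)$ and $\bar\B(x,R)$ for open and closed balls, $u_+=\max\{u,0\}$, and
\[
[F]_\omega:=\sup_{x\ne y}\frac{\|F(x)-F(y)\|}{\omega(\|x-y\|)},\qquad \psi(u):=\min\{1,(2-u)_+\}.
\]

\begin{definition}
A trajectory of $F$ is a $C^1$ function on a nondegenerate interval which satisfies $\dot x=F(x)$. By $\mathcal E(F)$ we denote the set of those $x_0$ for which \eqref{DS} has a solution on $[0,\delta]$ for some $\delta>0$.
\end{definition}

In the next three theorems, $\X$ is an infinite-dimensional Banach space and $\omega$ is a modulus which violates \eqref{O}.

\begin{theorem}[No trajectories]\label{thm:K}
There is a bounded field $F:\X\to\X$ which satisfies \eqref{K} and has no trajectory.
\end{theorem}

\begin{theorem}[Prescribed modulus of continuity]\label{thm:M}
There is a bounded field $F:\X\to\X$ which satisfies \eqref{M} and for which $\mathcal E(F)$ is meager.
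\end{theorem}

\begin{theorem}[Lattices and spaces containing $c_0$]\label{thm:L}
If $\X$ is a Banach lattice or has a subspace isomorphic to $c_0$, then there is a bounded field $F:\X\to\X$ which satisfies \eqref{M} and has no trajectory.
\end{theorem}

The subspace in Theorem \ref{thm:L} need not be complemented. Combining these theorems with Proposition \ref{prop:euler} below and Baire's theorem, we obtain the answer to our question.

\begin{corollary}\label{cor}
For every infinite-dimensional Banach space $\X$ and every modulus $\omega$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\omega$ satisfies \eqref{O};
\item for every bounded $F$ satisfying \eqref{K} and every $x_0$, \eqref{DS} has a solution on $[0,+\infty)$;
\item every bounded $F$ satisfying \eqref{K} has at least one trajectory;
\item for every bounded $F$ satisfying \eqref{M} and every $x_0$, \eqref{DS} has a unique solution on $[0,+\infty)$;
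\item for every bounded $F$ satisfying \eqref{M}, the set $\mathcal E(F)$ is not meager.
\end{enumerate}
\end{corollary}

\begin{remark}
We do not know whether the conclusion of Theorem \ref{thm:L} holds in every infinite-dimensional space, that is, whether ``not meager'' can always be replaced by ``not empty'' in (e).
\end{remark}

Whenever \eqref{O} fails, we put $r_k:=4^{-k}$ and $\Lambda:=3072$, and we fix positive numbers $\tau_k$, $k\ge0$, such that
\begin{equation}\label{scales}
\tau_{k+1}\le\tau_k,\qquad \sum_{k\ge0}\tau_k<+\infty,\qquad \sum_{j\ge k}\frac{r_j}{\tau_j}\le\frac{2\omega(r_k)}{\Lambda}.
\end{equation}
They exist by Lemma \ref{lem:scales} (see Appendix). One may think of $\tau_k$ as the time needed to travel the distance $r_k$.

\section{Solutions to (DS) under Osgood's condition}\label{sec:euler}

The result of this section is essentially known (cf.\ \cite{De}). We give the short proof by the Euler method, because we need it on closed sets satisfying the invariance assumption of \cite{BDR}.

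\begin{proposition}\label{prop:euler}
Assume \eqref{O}. Let $\D\subset\X$ be closed, let $x_0\in\D$, and let $F:\D\to\X$ satisfy $\|F(x)\|\le M$ and $x+hF(x)\in\D$ for all $x\in\D$, $h\in[0,1]$. If \eqref{K} holds on $\D\cap\bar\B(x_0,R)$ with the modulus $c\omega$, $c>0$, then \eqref{DS} has a solution $[0,R/M]\to\D$. If \eqref{M} holds there with the modulus $c\omega$, then this solution is unique.
\end{proposition}

\begin{proof}
Let $x_n$ be the Euler polygon with step $1/n$. On $[0,R/M]$ it is $M$-Lipschitz and lies in $\D\cap\bar\B(x_0,R)$. The function $m(t):=\alpha(\{x_n(t)\mid n\ge1\})$ is Lipschitz and $m(0)=0$.

For $n\ge1/h$, the nodes used on $[t,t+h]$ are within distance $Mh$ of $x_n(t)$. The increment $x_n(t+h)-x_n(t)$ is $h$ times a convex combination of the values of $F$ at these nodes. The measure $\alpha$ is subadditive and positively homogeneous, and it is unchanged by taking convex hulls or deleting finite sets. Therefore
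\[
m(t+h)\le m(t)+hc\,\omega(m(t)+2Mh).
\]
Thus $m'\le c\omega(m)$ a.e., and \eqref{O} gives $m\equiv0$. By the Arzel\`a--Ascoli theorem, a subsequence of $(x_n)$ converges uniformly. By dominated convergence, its limit satisfies $x(t)=x_0+\int_0^tF(x(s))\,ds$.

Under \eqref{M}, the distance between two solutions obeys the same differential inequality as $m$, so it vanishes.
\end{proof}

\section{Vector fields without trajectories}\label{sec:K}

In this section we prove Theorem \ref{thm:K}. The field consists of infinitely many levels, each with its own sequence of coordinates. Level $k$ locates the last large coordinate of level $k+1$ and increases one of its own coordinates with a greater index. The failure of \eqref{O} lets this information pass through arbitrarily many levels in a bounded time. A single level then has infinitely many large coordinates, which is impossible.

By Lemma \ref{lem:JN} (see Appendix), after relabelling, there is a biorthogonal system consisting of a pair $(e,e^*)$ and of pairs $(e_{k,n},e^*_{k,n})$, $k,n\ge0$, such that
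\begin{equation}\label{biorth}
\|e_{k,n}\|\le3,\qquad\|e^*_{k,n}\|\le2,\qquad\lim_{n\to\infty}e^*_{k,n}(x)=0\quad(x\in\X,\ k\ge0).
\end{equation}

\subsection{Time slots}
The \emph{$0$-slots} are the intervals $[2j\tau_0,(2j+1)\tau_0]$, $j\in\mathbb Z$. Once the $k$-slots are defined, a \emph{$k$-gap} is the closed interval between two consecutive $k$-slots. In each $k$-gap $[u,v]$ we take as \emph{$(k+1)$-slots} all the intervals
\[
[u+2j\tau_{k+1},\,u+(2j+1)\tau_{k+1}],\qquad j=0,1,\dots,
\]
which are contained in $[u,v]$. With $\tau_{-1}:=\tau_0$ we have
\begin{equation}\label{gaps}
\tau_k\le\text{length of any $k$-gap}\le3\tau_{k-1}.
\end{equation}
Indeed, this is true for $k=0$. If it holds for $k$, then every $k$-gap contains a $(k+1)$-slot. A $(k+1)$-gap then has length either $\tau_{k+1}$ or $\tau_k+\lambda$ with $0\le\lambda<2\tau_{k+1}$, which gives \eqref{gaps} for $k+1$.

Let $b_k:\R\to[0,\infty)$ vanish outside the $k$-slots and be, on each $k$-slot, the tent function of height $8r_k/\tau_k$. Then $b_k$ is continuous, and for every $k$-slot $I$,
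\begin{equation}\label{bk}
\int_Ib_k(t)\,dt=4r_k,\qquad b_{k+1}=0\ \text{ on }I .
\end{equation}

\subsection{The vector field}
Let $\theta(u):=1-\psi(2u)$, so that $\theta(u)=0$ for $u\le1/2$ and $\theta(u)=1$ for $u\ge1$. Define
\begin{align*}
\nu_k(x)&:=\sup_{n\ge0}\,(n+1)\,\theta\big(|e^*_{k+1,n}(x)|/r_{k+1}\big),\\
F_k(x)&:=b_k(e^*(x))\sum_{n\ge0}\big(1-|\nu_k(x)-n|\big)_+\,e_{k,n},\\
F(x)&:=e+\sum_{k\ge0}F_k(x).
\end{align*}
By \eqref{biorth}, $\nu_k(x)$ is finite. The sum in $F_k$ is a convex combination of at most two vectors, so $\|F_k\|\le24r_k/\tau_k$. By \eqref{scales}, the series defining $F$ converges uniformly and $F$ is bounded.

\begin{proposition}\label{prop:K}
The field $F$ satisfies \eqref{K}.
\end{proposition}

\begin{proof}
Let $A'$ have diameter at most $r_{k+1}/8$ and let $x\in A'$. Choose $N$ such that $|e^*_{k+1,n}(x)|\le r_{k+1}/4$ for $n\ge N$. Then $|e^*_{k+1,n}|\le r_{k+1}/2$ on $A'$ for these $n$. Hence, on $A'$, the function $\nu_k$ is the maximum of finitely many continuous functions and does not exceed $N$. It follows that $F_k$ is continuous and that $F_k(A')$ is a bounded subset of a finite-dimensional space. In particular, $F$ is continuous.

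Let $A$ be bounded and put $d:=\alpha(A)$. If $d=0$, then $\alpha(F(A))=0$ by continuity. Otherwise, let $m\ge0$ be the least integer with $r_{m+1}\le8d$. For $k<m$ we have $d<r_{k+1}/8$, so $F_k(A)$ is relatively compact by the first part of the proof. Using \eqref{scales} and $r_m\le32d$, we get
\[
\alpha(F(A))\le2\sum_{k\ge m}\frac{24r_k}{\tau_k}\le\frac{96\,\omega(r_m)}{\Lambda}\le\frac{96\cdot32}{\Lambda}\,\omega(d)=\omega(d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
It remains to show that $F$ has no trajectory. Suppose that $x(\cdot)$ is one. Since $e^*(F)=1$, after a shift of time we have $e^*(x(t))=t$ on an interval $J=[t_0-\delta,t_0+\delta]$. The functions $x_{k,n}(t):=e^*_{k,n}(x(t))$ satisfy
\begin{equation}\label{coord}
\dot x_{k,n}(t)=b_k(t)\big(1-|\nu_k(x(t))-n|\big)_+ ,
\end{equation}
so all of them are nondecreasing.

Let $I\subset J$ be a $k$-slot. By \eqref{bk} and \eqref{coord}, every $x_{k+1,n}$ is constant on $I$. Hence $\nu_k(x(t))$ is constant on $I$, and we denote its value by $\nu(I)$.

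\emph{Step 1. If $\nu(I)\ge N$ for an integer $N\ge0$, then for some $n\ge N$ the function $x_{k,n}$ increases on $I$ by at least $2r_k$.}

Take an integer $n$ nearest to $\nu(I)$. Then $n\ge N$ and $\dot x_{k,n}\ge b_k/2$ on $I$, and we use \eqref{bk}.

\emph{Step 2. Let $k\ge1$, and let $I^-$, $I^+$ be the $(k-1)$-slots which bound the $(k-1)$-gap containing $I$ on the left and on the right. If $I^\pm\subset J$ and $\nu(I)\ge N$, then $\max\{\nu(I^-),\nu(I^+)\}\ge N+1$.}

Take $n$ from Step 1. Either $x_{k,n}\le-r_k$ at the left end of $I$, or $x_{k,n}\ge r_k$ at its right end. By monotonicity, $|x_{k,n}|\ge r_k$ on $I^-$ in the first case, and on $I^+$ in the second. On that slot, $\nu_{k-1}(x(t))\ge n+1$ by the definition of $\nu_{k-1}$.

\emph{Step 3.} Fix $m\ge1$ with $4\sum_{j\ge m-1}\tau_j<\delta$, and let $N\ge1$ be arbitrary. By \eqref{gaps}, there is an $(m+N)$-slot all of whose points are within $4\tau_{m+N-1}$ of $t_0$. On this slot $\nu\ge0$. Again by \eqref{gaps}, all points of the slots $I^\pm$ in Step 2 are within $4\tau_{k-2}$ of $I$. We can therefore apply Step 2 for $k=m+N,\dots,m+1$ without leaving $J$, and we arrive at an $m$-slot $I\subset J$ with $\nu(I)\ge N$. By Step 1 and monotonicity,
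\[
e^*_{m,n}\big(x(t_0+\delta)-x(t_0-\delta)\big)\ge2r_m\quad\text{for some }n\ge N .
\]
Since $m$ is fixed and $N$ is arbitrary, this contradicts \eqref{biorth}.
\end{proof}

\begin{remark}
The content of Theorem \ref{thm:K} lies in the sharp estimate \eqref{K}. A merely continuous field without trajectories can also be derived from \cite{HJ}. Take such a field $F_0$ on a closed separable subspace $Y$, and a Bartle--Graves section $\sigma$ of the quotient map $q:\X\to\X/Y$. Then $x\mapsto F_0(x-\sigma(qx))$ has no trajectory, because $qx$ would be constant along it. This argument gives no control of the measure of noncompactness.
\end{remark}

\section{Vector fields with a prescribed modulus of continuity}\label{sec:M}

In this section we prove Theorems \ref{thm:M} and \ref{thm:L}. The functions $\nu_k$ are not uniformly continuous, so different constructions are needed. Throughout the section, \eqref{O} fails.

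\subsection{A trap}
Take $e\in\X$ and $e^*\in\X^*$ with $\|e\|=\|e^*\|=e^*(e)=1$, and let $E:=\ker e^*$. We identify $\X$ with $\R\times E$, on which we use the norm $|t|+\|x\|$. It satisfies $\|te+x\|\le|t|+\|x\|\le3\|te+x\|$.

We first construct a small field which drives an open set of initial points into a single point, from which no continuation is possible. Its second half uses the idea of Yorke \cite{Yo} and Godunov \cite{Go75} of pushing a small solution in ever new directions.

\begin{lemma}\label{lem:trap}
Let $\eta,\rho>0$. There exist $T\in(0,\rho)$, a map $g:\R\times E\to E$, a closed nowhere dense set $\Sigma\subset\R\times E$, a continuous function $\varepsilon:\R\times E\to[0,\infty)$ which is positive off $\Sigma$, and a nonempty open set $U\subset\B(0,\rho)\cap\{-T<t<0\}$, such that:
\begin{enumerate}
\item $\|g\|\le\eta$, $[g]_\omega\le\eta$, $g=0$ outside $\B(0,\rho)$, and $g$ is locally Lipschitz off $\Sigma$;
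\item no $x\in C^1([t_1,T],E)$ with $(t_1,x(t_1))\in U$ satisfies
\begin{equation}\label{approx}
\|\dot x(t)-g(t,x(t))\|\le\varepsilon(t,x(t))\quad\text{for all }t\in[t_1,T].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1. Definitions.} By Mazur's theorem \cite[Chapter V]{Dl}, $E$ contains a normalized basic sequence $(e_n)_{n\ge1}$. Deleting one vector, we may assume that its closed span $Y$ differs from $E$. Extend the coordinate functionals to a bounded sequence $(e_n^*)$ in $E^*$.

Let $\zeta(s):=\min\{1,(-s)_+\}$. Put $v(s):=\dist(s,\mathbb Z)\,e_n$ for $s\in[-n-1,-n]$, $n\ge1$, and $v(s):=0$ for $s\ge-1$. For $s\in\R$ and $y\in E$, define
\begin{align*}
\Delta(s,y)&:=\dist(y,Y)+(\|y\|-1)_++\sup_{n\ge1}\zeta(s+n+1)|e_n^*(y)|,\\
G^+(s,y)&:=(1-\Delta(s,y))_+\,y+(1-\|y\|)_+\,v(s),\\
G^-(s,y)&:=-2\psi(\|y\|)\,y .
\end{align*}
Both maps $G^\pm$ vanish for $\|y\|\ge2$, are bounded by $2$, and are Lipschitz in $(s,y)$.

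Let $\gamma,\bar r>0$ be parameters. Since \eqref{O} fails, the equation $|t|=\int_0^{r}du/(\gamma\omega(u))$ defines a continuous even function $r=r(t)$ with $r(0)=0$, and with $\dot r=\pm\gamma\omega(r)$ for $\pm t>0$. Let $T>0$ be given by $r(T)=\bar r$. Writing $s:=\log(r/\bar r)$, we put, for $\pm t>0$,
\[
g(t,x):=\gamma\omega(r)\zeta(s)\,G^\pm(s,x/r),\qquad
\varepsilon(t,x):=\tfrac12\gamma\omega(r)\min\{1,\dist(x/r,Y)\}^2 .
\]
For $t=0$ both are set equal to zero. Finally, let
\[
\Sigma:=(\{0\}\times E)\cup(\R\times Y),\qquad U:=\{(t,x)\mid t<0,\ s<-1,\ \|x\|<r\}.
\]

\emph{Step 2. Proof of (1).} Consider $h^\pm(r,x):=\omega(r)\zeta(s)G^\pm(s,x/r)$. Then $\|h^\pm\|\le2\omega(r)$. We have $\omega'(r)\le\omega(r)/r$ a.e., and $\|x\|\le2r$ on the support of $h^\pm$. Hence, for $a>0$, the maps $h^\pm$ are Lipschitz on $\{r\ge a\}$ with constant $C\omega(a)/a$, where $C$ depends only on $\sup_n\|e_n^*\|$.

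Take points $(r,x)$ and $(r',x')$ at distance $d$, and let $a=\min\{r,r'\}$. If $d\le a$, the values of $h^\pm$ differ by at most $C\omega(a)d/a\le C\omega(d)$. If $d>a$, then $r,r'\le2d$ and they differ by at most $8\omega(d)$.

If $\gamma\omega(\bar r)\le1$, then $t\mapsto\min\{r(t),\bar r\}$ is $1$-Lipschitz. As $g$ vanishes for $t=0$ and for $|t|\ge T$, we obtain $[g]_\omega\le2(C+8)\gamma$. The support of $g$ and the set $U$ lie in $\{|t|\le T,\ \|x\|\le2\bar r\}$. Choosing first $\gamma$ and then $\bar r$ small, we get (1) and the stated conditions on $T$ and $U$.

\emph{Step 3. A curve as in (2) satisfies $x(0)=0$.} Suppose that there is a first time $t<0$ at which $\|x(t)\|=r(t)$. There $g=-2\gamma\omega(r)x/r$. By \eqref{approx}, the left derivative of $\|x\|$ at $t$ is at most $-\frac32\gamma\omega(r)<\dot r$. So $\|x\|>r$ just before $t$, which is absurd. Thus $\|x\|<r$ on $[t_1,0)$ and $x(0)=0$.

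\emph{Step 4. The curve cannot be continued to $T$.} For $t>0$ we have $\|\dot x\|\le3\dot r$. Hence $y:=x/r$ is bounded by $3$. As a function of $s\in(-\infty,-1]$ it satisfies
\begin{equation}\label{rescaled}
y'=-\min\{1,\Delta(s,y)\}\,y+(1-\|y\|)_+v(s)+\xi,\qquad \|\xi\|\le\tfrac12\min\{1,\dist(y,Y)\}^2 .
\end{equation}

We use three times the following observation. If $z\ge0$ is bounded and locally Lipschitz on $(-\infty,s_0]$, and $z'\le-c\min\{1,z\}^2$ a.e.\ with $c>0$, then $z\equiv0$. Indeed, otherwise $z$ would grow at least linearly as $s\to-\infty$.

First take $z=\dist(y,Y)$. As $\dist(\cdot,Y)$ is a seminorm which vanishes at $v(s)$, \eqref{rescaled} gives $z'\le-\min\{1,z\}z+\frac12\min\{1,z\}^2$. Therefore $y\in Y$ and $\xi=0$.

Next take $z=(\|y\|-1)_+$. Where $z>0$, we have $z'\le-\min\{1,z\}\|y\|$. Therefore $\|y\|\le1$.

Finally, take $z=|e_n^*(y)|$ on $(-\infty,s_0]$ with $s_0<-n-1$. There $e_n^*(v(s))=0$ and $\Delta\ge cz$, where $c=\zeta(s_0+n+1)\in(0,1]$. So $z'\le-c\min\{1,z\}z$, and we conclude that
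\begin{equation}\label{head}
e_n^*(y(s))=0\quad\text{for }s\le-n-1 .
\end{equation}

Consequently $\Delta(s,y(s))=0$, and \eqref{rescaled} becomes $y'=(1-\|y\|)v(s)$. On $[-n-1,-n]$ the point $y$ thus moves monotonically along a segment parallel to $e_n$. Together with \eqref{head}, this shows that
\[
y(-n-1)=y(-1)-\sum_{j\le n}e_j^*(y(-1))\,e_j .
\]
The right-hand side tends to $0$, because $(e_n)$ is a basis of $Y$. Hence $y(s)\to0$ as $s\to-\infty$. But then
\[
\|y(-n)-y(-n-1)\|=\int_{-n-1}^{-n}(1-\|y(s)\|)\dist(s,\mathbb Z)\,ds\longrightarrow\frac14,
\]
a contradiction.
\end{proof}

\subsection{A dense family of traps}

\begin{proof}[Proof of Theorem \ref{thm:M}]
Put $f_0=0$, $\Sigma_0=\emptyset$ and $\varepsilon_0\equiv1$. For $i\ge1$ we construct a map $f_i:\R\times E\to E$, a closed nowhere dense set $\Sigma_i$, a continuous function $\varepsilon_i$ with $0\le\varepsilon_i\le\varepsilon_{i-1}$, and an open set $U_i$, such that:
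\begin{enumerate}[label=(\roman*)]
\item off $\Sigma_i$, the map $f_i$ is locally Lipschitz and $\varepsilon_i>0$;
\item $\|f_i-f_{i-1}\|\le2^{-i}\varepsilon_{i-1}$ pointwise, and $[f_i-f_{i-1}]_\omega\le2^{-i}/3$;
\item every point of $\R\times E$ is within distance $2^{1-i}$ of $U_i$;
\item if $f$ is continuous, $\|f\|\le1$ and $\|f-f_i\|\le\varepsilon_i$ pointwise, then no solution of $\dot x=f(t,x)$ starting in $U_i$ exists on a time interval of length $2^{-i}$.
\end{enumerate}

Suppose that step $i-1$ is complete. Let $P$ be a maximal $2^{-i}$-separated subset of the dense open set $(\R\times E)\setminus\Sigma_{i-1}$. Fix $p=(t_p,x_p)\in P$ and put $b:=f_{i-1}(p)$, so that $\|b\|\le1$. On some neighbourhood of $p$ which misses $\Sigma_{i-1}$, the map $f_{i-1}$ is $L$-Lipschitz and $\varepsilon_{i-1}\ge\mu>0$. Take $R\le2^{-i}/10$ such that $\B(p,3R)$ lies in this neighbourhood, and let
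\[
\psi_p(q):=\psi(\|q-p\|/R),\qquad w_p:=\psi_p\cdot(b-f_{i-1}).
\]
The map $w_p$ is $3L$-Lipschitz and bounded by $2LR$. By Lemma \ref{lem:small}, $[w_p]_\omega\le6LR/\omega(R)$, and this tends to $0$ with $R$.

The change of variables $S_p(t,x):=(t-t_p,\ x-x_p-(t-t_p)b)$ and its inverse are $2$-Lipschitz. Apply Lemma \ref{lem:trap} with $\rho=R/10$, and denote the resulting objects by $g^p,\Sigma^p,\varepsilon^p,U^p$. Choosing $R=R_p$ and $\eta$ small enough, we ensure that $h_p:=w_p+g^p\circ S_p$ satisfies $\|h_p\|\le2^{-i}\mu$ and $[h_p]_\omega\le2^{-i}/6$. It is supported in $\bar\B(p,2R_p)$, and these balls are at mutual distances at least $2^{-i-1}$. Define
\begin{gather*}
f_i:=f_{i-1}+\sum_ph_p,\qquad \Sigma_i:=\Sigma_{i-1}\cup\bigcup_p\big(S_p^{-1}(\Sigma^p)\cap\bar\B(p,2R_p)\big),\\
\varepsilon_i:=\min\Big\{\varepsilon_{i-1},\ 1+\sum_p\psi_p\cdot(\varepsilon^p\circ S_p-1)\Big\},\qquad U_i:=\bigcup_pS_p^{-1}(U^p).
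\end{gather*}
The family of balls is locally finite, so $\Sigma_i$ is closed and nowhere dense, $\varepsilon_i$ is continuous, and (i) holds. Since the supports are disjoint, $[\sum_ph_p]_\omega\le2\sup_p[h_p]_\omega$, which gives (ii). Property (iii) follows from the maximality of $P$.

To prove (iv), consider a solution starting in $S_p^{-1}(U^p)\subset\B(p,2\rho)$. For a time $2\rho\le2^{-i}$ its graph stays in $\B(p,6\rho)\subset\B(p,R_p)$. In this ball $f_i=b+g^p\circ S_p$ and $\varepsilon_i\le\varepsilon^p\circ S_p$. Thus $S_p$ maps the graph to that of a curve satisfying \eqref{approx}. By Lemma \ref{lem:trap}, the solution cannot exist for the time $2\rho$.

By (ii), the uniform limit $f:=\lim f_i$ satisfies $\|f\|\le1$, $[f]_\omega\le1/3$, and $\|f-f_i\|\le\varepsilon_i$ for all $i$. Hence $F(te+x):=e+f(t,x)$ is bounded and satisfies \eqref{M} for the original norm of $\X$. By (iv), $\mathcal E(F)$ is disjoint from $\bigcap_m\bigcup_{i\ge m}U_i$. By (iii), this is a countable intersection of dense open sets.
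\end{proof}

\subsection{Lattices and spaces containing $c_0$}
Both constructions below develop the monotonicity argument of Dieudonn\'e \cite{Di}. The truncation $\Phi_r$ is the lattice version of a map used in \cite{Sh,HJ}. The coefficients $a,b$ in the next lemma will be needed in Section \ref{sec:PDS}.

\begin{lemma}\label{lem:lattice}
Let $\X$ be an infinite-dimensional Banach lattice with order continuous norm. There is a bounded $f:\X\to\X$ with $[f]_\omega\le1$ such that the equation
\begin{equation}\label{ab}
\dot x=a(t)x+b(t)f(x)
\end{equation}
has no solution on any nondegenerate interval, for any continuous real functions $a$ and $b>0$.
\end{lemma}

\begin{proof}
Choose pairwise disjoint nonzero vectors $v_n\ge0$ with $\sum\|v_n\|<\infty$, and put $v:=\sum v_n$. Let $P_n$ be the band projection generated by $v_n$. By order continuity, $\Pi_n:=\sum_{m\ge n}P_m$ converges strongly to a band projection, and $\|\Pi_nx\|\downarrow0$ for every $x$. Define
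\[
\Phi_r(x):=\sum_n\psi_n(x)P_nx,\qquad\psi_n(x):=\psi(\|\Pi_nx\|/r).
\]
Let $n_x$ be the least $n$ with $\|\Pi_nx\|<2r$. Only the terms with $n\ge n_x$ contribute, so $\|\Phi_r\|\le2r$. If $n_x\le n_y$, then
\[
\Phi_r(x)-\Phi_r(y)=\sum_{n\ge n_x}(\psi_n(x)-\psi_n(y))P_nx+\sum_n\psi_n(y)P_n(x-y).
\]
Since $|\psi_n(x)-\psi_n(y)|\le\|x-y\|/r$, the map $\Phi_r$ is $3$-Lipschitz.

Put $\ell_k:=1/\tau_k$, $\ell_{-1}:=0$, and $\Phi:=\sum_{k\ge0}(\ell_k-\ell_{k-1})\Phi_{r_k}$. If $d=\|x-y\|\in(r_{k+1},r_k]$, then by \eqref{scales}
\[
\|\Phi(x)-\Phi(y)\|\le3\ell_kr_k+4\sum_{j>k}\ell_jr_j\le8\omega(r_k)/\Lambda\le32\omega(d)/\Lambda .
\]
The same bound holds for $d>1$, because $\|\Phi\|\le4\omega(1)/\Lambda$. Hence
\[
f(x):=v+\Phi(x^+)+\Phi(x^-)
\]
is bounded and $[f]_\omega\le1$. Moreover $f\ge v$, and for either sign
\begin{equation}\label{expand}
\|\Pi_nx^\pm\|\le r_k\ \Longrightarrow\ \Pi_nf(x)\ge\ell_k\Pi_nx^\pm .
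\end{equation}

Suppose that $x$ solves \eqref{ab} on $[0,2\delta]$. Decreasing $\delta$, we may assume that $\mu(t):=\exp(-\int_0^ta)\ge1/4$ and $b\ge b_0>0$. Then $u:=\mu x$ satisfies $\dot u=\mu bf(x)\ge b_0v/4$. Choose $m$ with $2\sum_{k\ge m}\tau_k<b_0\delta$. Then choose $n$ so large that $w:=\Pi_nu$ satisfies $\|w(0)\|<r_{m+1}$ and $\|w(2\delta)\|<r_{m+1}$.

The Lipschitz functions $p:=\|w^+\|$ and $q:=\|w^-\|$ are nondecreasing and nonincreasing, respectively. By \eqref{expand}, $\dot w\ge b_0\ell_kw^\pm$ whenever $\|w^\pm\|\le r_{k+1}$. For small $h>0$ this gives, respectively,
\[
(w+h\dot w)^+\ge(1+hb_0\ell_k)w^+,\qquad (w+h\dot w)^-\le(1-hb_0\ell_k)w^- .
\]
So, almost everywhere, $p'\ge b_0\ell_kp$ when $p\le r_{k+1}$, and $q'\le-b_0\ell_kq$ when $q\le r_{k+1}$. Each of $p,q$ therefore spends time at most $2\tau_k/b_0$ in $(r_{k+2},r_{k+1}]$, and time less than $\delta$ in $(0,r_{m+1}]$.

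It follows that $q(t_1)=0$ for some $t_1<\delta$. Then $w(\delta)\ge(\delta-t_1)b_0\Pi_nv/4$, so $p(\delta)>0$. Hence $0<p<r_{m+1}$ on the whole of $[\delta,2\delta]$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L}]
A Banach lattice with no subspace isomorphic to $c_0$ has order continuous norm \cite[Section 2.4]{MN}, and then Lemma \ref{lem:lattice} applies. So assume that $(e_n)_{n\ge1}\subset\X$ is equivalent to the unit vector basis of $c_0$. Extend the coordinate functionals to a bounded sequence $(e_n^*)$ in $\X^*$, and write $x_n:=e_n^*(x)$. Put
\begin{gather*}
a(x):=\limsup_nx_n,\qquad \beta_{p,n}(x):=\Big(a(x)-\max_{p\le m\le n}x_m\Big)_+,\\
d_n(x):=\frac1n+(x_n-a(x))_++\max_{1\le p\le n}\min\{1/p,\beta_{p,n}(x)\}.
\end{gather*}
For each $p$ we have $\beta_{p,n}(x)\to0$ as $n\to\infty$, and therefore $d_n(x)\to0$. The functions $d_n$ have a common Lipschitz constant. Let $\tilde\omega(r):=\gamma\omega(\min\{r,1\})$. For small $\gamma>0$, the field
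\[
F(x):=\sum_n\tilde\omega(d_n(x))\,e_n
\]
is well defined, bounded, and satisfies \eqref{M}. Put $\Omega(r):=\int_0^rdu/\tilde\omega(u)<\infty$.

Suppose that $x(\cdot)$ is a trajectory on $[0,2\delta]$. Its increments lie in the closed span of $(e_n)$, so $a(x(t))$ is a constant $a$. Each $x_n$ is strictly increasing.

Fix $p$. Choose $n\ge p$ such that the nonincreasing function $\beta(t):=\beta_{p,n}(x(t))$ satisfies $\beta(0)\le1/p$ and $\Omega(\beta(0))<\delta$. If $\beta(t)>0$ and $m$ attains the maximum in its definition, then $\beta_{p,m}(x(t))=\beta(t)$, whence $\dot x_m(t)\ge\tilde\omega(\beta(t))$. Thus $\beta'\le-\tilde\omega(\beta)$ a.e.\ as long as $\beta>0$, and so $\beta(\delta)=0$.

Consequently $x_m(\delta)\ge a$ for some $m\ge p$. On $(\delta,2\delta]$ we then have $x_m>a$ and $\dot x_m\ge\tilde\omega(x_m-a)$. Hence $x_m(2\delta)\ge a+\Omega^{-1}(\delta)$. Since $p$ is arbitrary, this contradicts $\limsup_mx_m(2\delta)=a$.
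\end{proof}

\section{Projective dynamical system}\label{sec:PDS}

In this section $\X$ is an infinite-dimensional Hilbert space, and we show that the special form of \eqref{S} does not move the threshold. Recall that $\T:\X\to\X$ is firmly quasinonexpansive if
\[
\|\T x-y\|^2+\|\T x-x\|^2\le\|x-y\|^2\quad\text{for all }x\in\X,\ y\in\Fix\T .
\]
Equivalently, $\Fix\T\subset H(x,\T x)$ for all $x$. Fix points $\bar w\ne\bar z$. As in \cite{BDR}, solutions of \eqref{S} are sought in the ball
\[
\D:=\{x\mid\langle\bar z-x\mid\bar w-x\rangle\le0\}.
\]
We call $\T$ \emph{$\omega$-admissible} if it is firmly quasinonexpansive, $\bar z$ is the projection of $\bar w$ onto $\Fix\T$, and $[\T|_\D]_\omega<\infty$. Let $F(x):=Q(\bar w,x,\T x)-x$.

\begin{theorem}\label{thm:S}
\leavevmode
\begin{enumerate}
\item If \eqref{O} holds, then for every $\omega$-admissible $\T$ and every $x_0\in\D\setminus\{\bar w\}$, system \eqref{S} has a unique solution $[0,+\infty)\to\D$.
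\item If \eqref{O} fails, then there is an $\omega$-admissible $\T$ for which the constant $\bar z$ is the only trajectory of \eqref{S} in $\D$. At the same time, for all $\lambda\in(0,1]$ and $c_0\in\D$, the Euler iterates $c_{n+1}=c_n+\lambda F(c_n)$ converge strongly to $\bar z$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\bar w=0$. Then
\begin{equation}\label{ball}
\D=\{x\mid\|x\|^2+\|x-\bar z\|^2\le\|\bar z\|^2\},
\end{equation}
so $\D\cap\Fix\T=\{\bar z\}$. Let $x\in\D$ and $u:=\T x-x$. The vector $F(x)$ minimizes $\|x+v\|$ subject to
\begin{equation}\label{qp}
\langle v\mid x\rangle\ge0,\qquad\langle v\mid u\rangle\ge\|u\|^2,
\end{equation}
and $v=\bar z-x$ is feasible. By the characterization of projections, $x+F(x)\in\D$. Hence $F$ is bounded and $x+hF(x)\in\D$ for $h\in[0,1]$. By \eqref{qp}, $\|F(x)\|\ge\|u\|$ and $\|x+F(x)\|\ge\|x\|$. With \eqref{ball} this gives $\|x+F(x)-\bar z\|^2\le\|\bar z\|^2-\|x\|^2$. So $F$ is continuous at $\bar z$ and $F(\bar z)=0$.

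Now let $x\in\D\setminus\{0,\bar z\}$. Then $u\ne0$, and $x$ is not a negative multiple of $u$, because \eqref{qp} is feasible. We can therefore define
\[
\pi:=\langle x\mid u\rangle,\quad x^\perp:=x-\frac{\pi u}{\|u\|^2},\quad\kappa:=\frac{\pi}{\max\{\pi,\|x^\perp\|^2\}},\quad\sigma:=1+\frac{\kappa\pi}{\|u\|^2}.
\]
Here $\kappa\le1\le\sigma$, and both are locally Lipschitz functions of $(x,u)$. Haugazeau's formula for $Q$ (see \cite{BC}) takes the form
\begin{equation}\label{formula}
F(x)=\sigma u-\kappa x .
\end{equation}
Indeed, $v=\sigma u-\kappa x=u-\kappa x^\perp$ satisfies the second constraint in \eqref{qp} with equality. It satisfies the first one, with equality if $\kappa<1$. Finally, $x+v=(1-\kappa)x+\sigma u$. These are the optimality conditions.

(1) By \eqref{formula}, $F$ satisfies \eqref{M} with a multiple of $\omega$ near each point of $\D\setminus\{0,\bar z\}$. Proposition \ref{prop:euler} gives local existence and uniqueness there. By \eqref{qp}, $\|x(t)\|$ is nondecreasing along solutions. So a solution starting at $x_0\ne0$ stays away from $0$, and by \eqref{ball} it cannot leave $\bar z$. If the maximal solution in $\D\setminus\{0,\bar z\}$ has a finite lifetime, then it has a limit, because $F$ is bounded. By local existence this limit is $\bar z$, and the constant $\bar z$ continues the solution in the class $C^1$.

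(2) Let $P$ be the orthogonal projection onto $\{\bar z\}^\perp$. This subspace is isometric to an order continuous lattice $\ell_2(\Gamma)$. Take the map $f$ of Lemma \ref{lem:lattice} on it, multiplied by a positive constant so that $\|f\|\le1/4$. Put
\[
\T x:=\frac{x+\bar z}2+m(x)f(Px),\qquad m(x):=\min\{1,\|x-\bar z\|\}.
\]
Then $\|\T x-x\|\ge\|x-\bar z\|/4$, so $\Fix\T=\{\bar z\}$. Moreover,
\[
\|\T x-\bar z\|^2+\|\T x-x\|^2=\tfrac12\|x-\bar z\|^2+2m(x)^2\|f(Px)\|^2\le\|x-\bar z\|^2 .
\]
Lipschitz maps on $\D$ have a finite seminorm $[\,\cdot\,]_\omega$, so $\T$ is $\omega$-admissible.

The only zero of $F$ in $\D$ is $\bar z$. A nonconstant trajectory avoids $0$ and $\bar z$ on some interval. On this interval, by \eqref{formula}, $y:=Px$ satisfies
\[
\dot y=-(\kappa+\sigma/2)\,y+\sigma m(x)f(y).
\]
The coefficients are continuous in $t$ and $\sigma m(x)>0$, which contradicts Lemma \ref{lem:lattice}.

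The Euler iterates stay in $\D$, and by \eqref{qp},
\[
\|c_{n+1}\|^2\ge\|c_n\|^2+\lambda^2\|F(c_n)\|^2\ge\|c_n\|^2+\frac{\lambda^2}{16}\|c_n-\bar z\|^2 .
\]
Since $\D$ is bounded, $\sum_n\|c_n-\bar z\|^2<\infty$.
\end{proof}

\begin{remark}
For the operator in part (2), $\operatorname{Id}-\T$ is demiclosed at $0$, so it belongs to the first family of examples in \cite[Section 7]{BDR}. Thus the local Lipschitz hypothesis made there can be relaxed to any Osgood modulus, and to no other modulus.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACS} A. Alotaibi, P. L. Combettes, and N. Shahzad. Best approximation from the Kuhn--Tucker set of composite monotone inclusions. \emph{Numer. Funct. Anal. Optim.}, 36:1513--1532, 2015.

\bibitem{Am} A. Ambrosetti. Un teorema di esistenza per le equazioni differenziali negli spazi di Banach. \emph{Rend. Sem. Mat. Univ. Padova}, 39:349--361, 1967.

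\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BDR} E. M. Bednarczuk, R. N. Dhara, and K. E. Rutkowski. Dynamical system related to primal-dual splitting projection methods. arXiv:2102.03807, 2021.

\bibitem{De} K. Deimling. \emph{Ordinary Differential Equations in Banach Spaces}. Lecture Notes in Mathematics 596, Springer, 1977.

\bibitem{Dl} J. Diestel. \emph{Sequences and Series in Banach Spaces}. Springer, 1984.

\bibitem{Di} J. Dieudonn\'e. Deux exemples singuliers d'\'equations diff\'erentielles. \emph{Acta Sci. Math. (Szeged)}, 12B:38--40, 1950.

\bibitem{Go74} A. N. Godunov. Peano's theorem in an infinite-dimensional Hilbert space is false even in a weakened form. \emph{Math. Notes}, 15:273--279, 1974.

\bibitem{Go75} A. N. Godunov. On Peano's theorem in Banach spaces. \emph{Funct. Anal. Appl.}, 9:53--55, 1975.

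\bibitem{GR} K. Goebel and W. Rzymowski. An existence theorem for the equation $x'=f(t,x)$ in Banach space. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, 18:367--370, 1970.

\bibitem{HJ} P. H\'ajek and M. Johanis. On Peano's theorem in Banach spaces. \emph{J. Differential Equations}, 249:3342--3351, 2010.

\bibitem{HV} P. H\'ajek and P. Vivi. Some problems on ordinary differential equations in Banach spaces. \emph{RACSAM}, 104:245--255, 2010.

\bibitem{Li} T.-Y. Li. Existence of solutions for ordinary differential equations in Banach spaces. \emph{J. Differential Equations}, 18:29--40, 1975.

\bibitem{MN} P. Meyer-Nieberg. \emph{Banach Lattices}. Springer, 1991.

\bibitem{Os} W. F. Osgood. Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. \emph{Monatsh. Math. Phys.}, 9:331--345, 1898.

\bibitem{Sh} S. Shkarin. On Osgood theorem in Banach spaces. \emph{Math. Nachr.}, 257:87--98, 2003.

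\bibitem{Yo} J. A. Yorke. A continuous differential equation in Hilbert space without existence. \emph{Funkcial. Ekvac.}, 13:19--21, 1970.

\end{thebibliography}

\section{Appendix: auxiliary lemmas}

\begin{lemma}\label{lem:scales}
If \eqref{O} fails, then there are positive numbers $\tau_k$ satisfying \eqref{scales}.
\end{lemma}

\begin{proof}
The numbers $\sigma_k:=r_k/\omega(r_k)$ are nonincreasing. They are summable, because $\frac34\sigma_k\le\int_{r_{k+1}}^{r_k}dr/\omega(r)$. Put
\[
\tau_0:=\Lambda\sigma_0,\qquad\tau_{k+1}:=\max\{\tau_k/2,\Lambda\sigma_{k+1}\}.
\]
Then $\tau_k\ge\Lambda\sigma_k$, and so $\tau_{k+1}\le\tau_k$. Summability follows from $\tau_{k+1}\le\tau_k/2+\Lambda\sigma_{k+1}$. Finally, $r_{k+1}/\tau_{k+1}\le\frac12r_k/\tau_k$ and $r_k/\tau_k\le\omega(r_k)/\Lambda$, which gives the last inequality in \eqref{scales}.
\end{proof}

\begin{lemma}\label{lem:small}
If a map $w$ is $L$-Lipschitz and $\|w\|\le LR$, then $[w]_\omega\le2LR/\omega(R)$. If \eqref{O} fails, then $R/\omega(R)\to0$ as $R\to0$.
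\end{lemma}

\begin{proof}
At distance $d$ the values of $w$ differ by at most $2L\min\{d,R\}$. Both $\omega(r)$ and $r/\omega(r)$ are nondecreasing, so $\min\{d,R\}\le R\,\omega(d)/\omega(R)$. If the limit of $R/\omega(R)$ were positive, then $\omega(r)\le Cr$ and \eqref{O} would hold.
\end{proof}

The last lemma is a standard consequence of the Josefson--Nissenzweig theorem \cite[Chapter XII]{Dl}: the dual of every infinite-dimensional Banach space contains a weak$^*$ null sequence of unit vectors.

\begin{lemma}\label{lem:JN}
In every infinite-dimensional Banach space there are $e_n\in\X$ and $e_n^*\in\X^*$, $n\ge1$, with $e_m^*(e_n)=\delta_{mn}$, $\|e_n\|\le3$, $\|e_n^*\|\le2$, and $e_n^*(x)\to0$ for all $x\in\X$.
\end{lemma}

\begin{proof}
Let $(g_m)$ be a weak$^*$ null sequence of unit vectors. For each finite-dimensional subspace $V\subset\X^*$ we have $\liminf_m\dist(g_m,V)\ge1/2$. Otherwise there would be $v\in V$ and $c<1/2$ with $\|g_m-v\|\le c$ along a subsequence. Passing to the weak$^*$ limit gives $\|v\|\le c$, and then $\|g_m\|\le2c<1$.

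Suppose that $n\ge0$ biorthogonal pairs have been chosen, and let $V$ be the span of $e_1^*,\dots,e_n^*$. The functionals $v_m:=\sum_{j\le n}g_m(e_j)e_j^*\in V$ tend to $0$ in norm. Take $m$, greater than the indices used before, with $\|v_m\|\le1/(n+1)$ and $\dist(g_m,V)>1/3$. Put $e_{n+1}^*:=g_m-v_m$.

This functional vanishes on $e_1,\dots,e_n$. Its norm on $\bigcap_{j\le n}\ker e_j^*$ equals $\dist(g_m,V)>1/3$. Hence this subspace contains a vector $e_{n+1}$ with $\|e_{n+1}\|\le3$ and $e^*_{n+1}(e_{n+1})=1$. The resulting sequence $(e_n^*)$ differs from a subsequence of $(g_m)$ by a norm null sequence, so it is weak$^*$ null.
\end{proof}

\end{document}
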